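# Entropy, Not Correlation: A Tight Communication–Randomness Trade-off for Permutation Compressors

Claude

*Autonomous unpublished manuscript*

## Abstract

The Perm$K$ compressors of Szlendak et al. (2022) use random permutations that are shared by the workers and drawn afresh in every round. We ask which of these two features is needed for fast distributed nonconvex optimization under small Hessian variance. Consider $n$ workers, dimension $d$, smoothness $L_-$, Hessian variance $L_\pm^2$, initial gap $\Delta$ and accuracy $\varepsilon$, and put $T_-=L_-\Delta/\varepsilon$ and $T_\pm=L_\pm\Delta/\varepsilon$. We i) construct a method that generates all its permutations from $R$ random bits, ii) prove a matching lower bound in high dimension, so that the optimal number of floats per worker is
$$\Theta\Big(\frac dn\,T_-+\frac{d\,T_\pm^2}{R+T_\pm}\Big)$$
whenever $T_\pm\ge\sqrt n$ and $R+T_\pm\lesssim T_-/\log n$, and iii) show that independent Rand$K$ compressors attain the communication complexity of Perm$K$. Thus correlation can be dropped at no cost, while a shortage of random bits costs a polynomial amount of communication.

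## 1 Introduction

Distributed training methods often save bandwidth by letting each worker send only a few coordinates of its update. Szlendak et al. (2022) showed that assigning the coordinates through a common random permutation can reduce the communication of MARINA (Gorbunov et al., 2021) by a factor of $\sqrt n$. Their analysis uses a new permutation in every round, while their suggested implementation generates all permutations from one shared seed. We study what the sharing is worth, and how long the seed must be.

### 1.1 The problem and assumptions

There are $n\ge2$ workers, and worker $i$ holds a differentiable function $f_i:\mathbb R^d\to\mathbb R$. Starting from $x^0=0$, we seek $\hat x$ such that
$$\mathrm E\|\nabla f(\hat x)\|^2\le\varepsilon,\qquad f:=\frac1n\sum_{i=1}^nf_i.\tag1$$
For vectors $a=(a_1,\dots,a_n)$, let $\bar a$ be their mean and let $\mathrm{Var}(a):=\frac1n\sum_i\|a_i-\bar a\|^2$.

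**Assumption 1.** The gradient of $f$ is $L_-$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 2 (Hessian variance).** For all $x,y\in\mathbb R^d$,
$$\mathrm{Var}\big((\nabla f_i(x)-\nabla f_i(y))_i\big)\le L_\pm^2\|x-y\|^2 .$$

We assume $T_-\ge1$ and $T_\pm>0$. Communication complexity is the number of floats that a worker sends to the server. Broadcasts are free.

### 1.2 A brief overview of the state of the art

Unbiased compressors $\{\mathcal C_i\}$ belong to $\mathbb U(A,B)$, where $A\ge B\ge0$, if they satisfy the AB inequality
$$\mathrm E\Big\|\frac1n\sum_i\mathcal C_i(a_i)-\bar a\Big\|^2\le A\,\mathrm{Var}(a)+(A-B)\|\bar a\|^2.\tag2$$
Independent compressors with relative variance $\omega$ have $(A,B)=(\omega/n,0)$. Perm$K$ with $K=d/n$ has $A=B=1$.

Suppose an uncompressed round costs as much as $W\ge1$ compressed rounds. Theorem 4 of Szlendak et al. (2022) bounds the cost of MARINA by
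$$O\Big(W+T_-+\sqrt{W\big((A-B)T_+^2+BT_\pm^2\big)}\Big)\tag3$$
compressed rounds. Here $T_+=L_+\Delta/\varepsilon$, where $L_+$ is the mean-square smoothness constant. The term involving $T_+$ disappears when $A=B$, which is the argument for correlated compressors. Panferov et al. (2024) make a similar argument for the correlated quantizers of Suresh et al. (2022). For strongly convex problems, Bylinkin and Beznosikov (2025) combine compression with Hessian similarity by giving the server a function of its own.

The closest lower bounds concern $L$-smooth finite sums. Deterministic methods need $\Omega(nL\Delta/\varepsilon)$ component gradients (Emmenegger et al., 2022, following Woodworth and Srebro, 2016). With unlimited randomness, the factor $n$ becomes $\sqrt n$ (Fang et al., 2018; Peng et al., 2026). These results do not quantify the randomness, and they do not separate $L_\pm$ from $L_-$.

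Jin et al. (2025) reuse samples across the subproblems of variance-reduced methods. The idea that an adversary can gradually learn a short seed appears in repeated games (Neyman and Okada, 1999) and in adaptive estimation (Hoza and Klivans, 2018). We use this idea too, but our adversary must be a fixed smooth problem with small Hessian variance.

### 1.3 Summary of contributions

**(a) A tight trade-off.** We determine the optimal communication complexity of permutation methods as a function of $R$, up to absolute constants, in the range stated in the abstract (Theorem 5). Over a polynomially wide range of $R$, communication times seed length is $\Theta(dT_\pm^2)$.

**(b) One problem that defeats all seeds.** The lower bound (Theorem 4) puts no span or zero-respecting restriction on the server. All $2^R$ seeds fail on the same problem.

**(c) Hessian-variance rates without correlation.** We improve (3) to $O\big(W+(1+A-B)T_-+\sqrt{AW}\,T_\pm\big)$ (Theorem 2). In particular, Rand$K$ matches Perm$K$.

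**Table 1.** Floats per worker for $d\ge n$, omitting the $d$ floats of the initial gradient.

| Method and compressor | Communication complexity | Source |
|---|---|---|
| MARINA, independent Rand$K$ | $O\big(\frac d{\sqrt n}T_+\big)$ | Gorbunov et al. (2021) |
| MARINA, fresh Perm$K$ | $O\big(\frac dnT_-+\frac d{\sqrt n}T_\pm\big)$ | Szlendak et al. (2022) |
| Algorithm 1, independent Rand$K$ | $O\big(\frac dnT_-+\frac d{\sqrt n}T_\pm\big)$ | Theorem 2 |
| Best $R$-bit permutation method | $\Theta\big(\frac dnT_-+\frac{dT_\pm^2}{R+T_\pm}\big)$ | Theorem 5, in its range |

All proofs are in the appendix.

## 2 Beyond a Single Time Scale: Dyadic MARINA

### 2.1 The method

In MARINA, each compression error stays in the gradient estimator until the next uncompressed round. We arrange the updates so that most errors are discarded quickly.

**Definition 1.** A *$(C,C')$-estimator* is a possibly biased protocol $\mathcal E$ such that, for all inputs $a$,
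$$\mathrm E\|\mathcal E(a)-\bar a\|^2\le C\,\mathrm{Var}(a)+C'\|\bar a\|^2 .$$

**Algorithm 1 (Dyadic MARINA).**

1. Set $T=\lceil4T_-\rceil$, $\gamma=2\Delta/(\varepsilon T)$ and $g^0=\nabla f(x^0)$.
2. For $t=1,\dots,T-1$, let $2^j$ be the largest power of two dividing $t$, and let $t'=t-2^j$. Using fresh randomness in $\mathcal E_j$, set
$$x^t=x^{t-1}-\gamma g^{t-1},\qquad g^t=g^{t'}+\mathcal E_j\big((\nabla f_i(x^t)-\nabla f_i(x^{t'}))_i\big).$$
3. Return a uniformly random $\hat x\in\{x^0,\dots,x^{T-1}\}$.

We call $j$ the *level* of step $t$. Level $j$ occurs at most $N_j:=T/2^j$ times. Nested and tree-shaped gradient estimators of this kind are due to Zhou et al. (2018) and Arora et al. (2023).

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\mathcal E_j$ be a $(C_j,C'_j)$-estimator. If
$$\sum_j\frac{T_\pm\sqrt{C_j}+T_-\sqrt{C_j'}}{N_j}\le\frac14,\tag4$$
then the output of Algorithm 1 satisfies (1).

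### 2.2 Why correlation is not needed

Subtracting a common vector from all inputs leaves $\mathrm{Var}(a)$ unchanged and can shrink $\|\bar a\|$. So the server can suppress the last term of (2) by repeatedly broadcasting its current estimate of the mean. This is a form of shifted compression (Mishchenko et al., 2019).

**Lemma 1.** Let $\{\mathcal C_i\}\in\mathbb U(A,B)$ with $A>0$. For every $C>0$ and integer $S\ge1$, there is a $(C,4^{-S})$-estimator that uses at most $S(1+4(A-B))+4A/C$ compressed rounds.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\{\mathcal C_i\}\in\mathbb U(A,B)$. With suitable estimators, Algorithm 1 achieves (1) at the cost of
$$O\big(W+(1+A-B)T_-+\sqrt{AW}\,T_\pm\big)$$
compressed rounds.

For independent Rand$K$ with $K=\lceil d/n\rceil$, we have $A\le d/(Kn)\le1$ and $W=d/K$. The communication complexity is then
$$O\Big(d+\Big(1+\frac dn\Big)T_-+\frac d{\sqrt n}T_\pm\Big).$$
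This is the Perm$K$ guarantee, both for $d\ge n$ and for $d\le n$.

More generally, let $\omega$ be the best relative variance constant of each $\mathcal C_i$. Applying (2) with only one nonzero input gives $A\ge\omega/n$ for every coupling of the compressors. Independence therefore minimizes $A$. When $\omega\le n$, no coupling improves the bound of Theorem 2 by more than a constant factor.

## 3 Seeded Permutations

From now on, $n$ divides $d$.

**Definition 2.** A *$Q$-round, $R$-bit permutation method* draws a seed from a set of size at most $2^R$. For each round $t\le Q$, the seed determines a partition of $[d]$ into sets $S_1^t,\dots,S_n^t$ of size $d/n$. In round $t$ the server chooses two points, and worker $i$ reports the coordinates $S_i^t$ of $\nabla f_i$ at both. The points and the output are arbitrary measurable functions of the seed, the earlier reports and the server's own coins, which are unlimited.

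Such a method sends $\Theta(Qd/n)$ floats per worker. A full gradient takes $n$ rounds. Hence the definition covers MARINA with Perm$K$ when its permutations and synchronization times come from an $R$-bit seed.

### 3.1 Permutations from few bits

The next estimator uses only the $n$ cyclic shifts of $n$ fixed blocks of coordinates.

**Lemma 2.** For every $C>0$ and integer $r\ge0$, there is a $(C,0)$-estimator that uses at most $2r$ random bits and at most
$$\min\Big\{n,\ 2+\frac4C+\frac{2n}{C\,2^r}\Big\}$$
permutation rounds. Its permutations do not depend on the input.

When the seed is short, we run the low levels of Algorithm 1 deterministically and spend the bits on the rare high levels.

**Theorem 3.** Let Assumptions 1 and 2 hold with $L_\pm\le L_-$. For every $R\ge0$, Algorithm 1 can be run as an $R$-bit permutation method that achieves (1) in
$$Q=O\Big(n+T_-+\sqrt n\,T_\pm+\frac{nT_\pm^2}{R+T_\pm}\,2^{-R/(40T_-)}\Big)$$
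rounds.

### 3.2 Why a short seed hurts

**Theorem 4.** There is an absolute constant $c_1\ge2$ with the following property. Let $m\ge1$ and $1\le k\le n/2$ be integers, and suppose that
$$c_1m\log_2n\le T_-,\qquad c_1m\sqrt{k/n}\le T_\pm,\qquad Q<\frac{km}{e}\,2^{-R/m}.$$
For all large enough $d$ and every $Q$-round, $R$-bit permutation method, there is a problem satisfying Assumptions 1 and 2 on which, with probability at least $3/4$ over the server's coins,
$$\|\nabla f(\hat x)\|^2\ge4\varepsilon\quad\text{for all seeds simultaneously.}$$

The hard problem is an $n$-ary tree of depth $m$. At each node, $k$ workers are silent, and every other worker offers a descent direction leading to its own child. These directions are almost parallel, so the Hessian variance is small. The part of the objective common to all workers then pulls them apart in $O(\log n)$ stages.

The position of the iterate thus records which workers were heard, and this narrows down the seed. At the next node, the $k$ workers most likely to be heard soon are the silent ones. Roughly, each step down the tree costs either $k$ rounds or one random bit.

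## 4 Optimal Communication Complexity

Let $Q^*(R)$ be the least $Q$ such that, in every dimension divisible by $n$, some $Q$-round, $R$-bit permutation method achieves (1) on all problems satisfying Assumptions 1 and 2.

**Theorem 5.** There is an absolute constant $c_2$ such that, if $T_\pm\ge\sqrt n$ and $T_-\ge c_2(R+T_\pm)\log_2n$, then
$$Q^*(R)=\Theta\Big(T_-+\frac{nT_\pm^2}{R+T_\pm}\Big).$$

### 4.1 Consequences in the low Hessian variance regime

Assume the conditions of Theorem 5.

**Short seed case ($R\le T_\pm$).** The optimal communication is $\Theta(\frac dnT_-+dT_\pm)$, and a fixed sequence of permutations attains it. If $L_\pm\le L_-/n$, this already matches fresh Perm$K$. In general, however, the coefficient of $T_\pm$ is $d$ instead of $d/\sqrt n$. Every fixed seed length falls into this case as $\varepsilon\to0$.

**Intermediate case ($T_\pm\le R\le nT_\pm^2/T_-$).** The optimal communication is $\Theta(dT_\pm^2/R)$. For example, let $L_\pm=L_-/\sqrt n$, the largest order at which Perm$K$ has its full $\sqrt n$ advantage. An $R$-bit seed then costs a factor $\Theta(\min\{\sqrt n,T_-/R\})$ over fresh permutations, so the entire advantage can be lost. By Theorem 3, $R=T_-$ bits restore it.

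### 4.2 What remains open

Our lower bound needs dimension $2^Rn^{O(m)}$ for methods that permute $n$ fixed blocks, and a larger dimension for general permutations. It does not rule out short seeds in moderate dimension or for efficiently computable objectives. It also does not cover unrestricted data-dependent choices of coordinates, such as Top$K$. Finally, for $R\gtrsim T_-/\log n$, the exponents in Theorems 3 and 4 differ by a factor of order $\log n$.

# Appendix

## A Missing Proofs

### A.1 Proof of Theorem 1

Let $\xi^s$ be the error of the estimator called at step $s$. Put $\xi_j^t=\xi^s$ if there is a step $s$ of level $j$ with $s\le t<s+2^j$, and $\xi^t_j=0$ otherwise. Unrolling the recursion along the binary expansion of $t$ gives
$$g^t-\nabla f(x^t)=\sum_j\xi_j^t .$$

Let $\ell_j=L_\pm\sqrt{C_j}+L_-\sqrt{C'_j}$. For a step $s$ of level $j$,
$$\mathrm E\|\xi^s\|^2\le\ell_j^2\,\mathrm E\|x^s-x^{s-2^j}\|^2\le\ell_j^2\gamma^22^j\sum_{t=s-2^j}^{s-1}\mathrm E\|g^t\|^2 .$$
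By induction, all these moments are finite. The summation ranges are disjoint within a level, and each $\xi^s$ is used for at most $2^j$ values of $t$. Hence
$$\sum_{t<T}\mathrm E\|\xi_j^t\|^2\le(\gamma2^j\ell_j)^2\sum_{t<T}\mathrm E\|g^t\|^2 .$$
Condition (4) says that $\sum_j\gamma2^j\ell_j\le\frac12$. By Minkowski's inequality,
$$\sum_{t<T}\mathrm E\|g^t-\nabla f(x^t)\|^2\le\frac14\sum_{t<T}\mathrm E\|g^t\|^2 .$$

Since $\gamma L_-\le\frac12$, smoothness gives
$$f(x^t-\gamma g^t)\le f(x^t)-\frac\gamma2\|\nabla f(x^t)\|^2-\frac\gamma4\|g^t\|^2+\frac\gamma2\|g^t-\nabla f(x^t)\|^2 .$$
Summing and taking expectations yields $\sum_{t<T}\mathrm E\|\nabla f(x^t)\|^2\le2\Delta/\gamma=\varepsilon T$. ∎

### A.2 Proof of Lemma 1

Put $y_0=0$. For $s=1,\dots,S$, obtain $y_s$ by adding to $y_{s-1}$ the average of
$$b_s=\big\lceil4(A-B)+2^{s-S+1}A/C\big\rceil$$
independent copies of $\frac1n\sum_i\mathcal C_i(a_i-y_{s-1})$. By unbiasedness and (2),
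$$\mathrm E\|y_s-\bar a\|^2\le\tfrac14\mathrm E\|y_{s-1}-\bar a\|^2+2^{S-s-1}C\,\mathrm{Var}(a).$$
Unrolling gives $\mathrm E\|y_S-\bar a\|^2\le4^{-S}\|\bar a\|^2+C\,\mathrm{Var}(a)$. The number of rounds is $\sum_sb_s\le S(1+4(A-B))+4A/C$. ∎

### A.3 Proof of Theorem 2

For $M>0$, let $\delta_j(M)=\min\{N_j/M,\,M/N_j\}^{1/4}$. Summing geometric series gives
$$\sum_j\delta_j(M)\le13,\qquad\sum_{N_j\ge M}\frac1{N_j\delta_j(M)^2}\le\frac4M,\qquad\sum_{N_j<M}N_j\le2M.\tag5$$

If $A=0$, a compressed round is exact and the claim is immediate. Otherwise, let $M=T_\pm\sqrt{A/W}$. Levels with $N_j<M$ use an uncompressed round, at a total cost of at most $2WM$. The other levels use Lemma 1 with
$$C_j=\Big(\frac{\delta_j(M)N_j}{104\,T_\pm}\Big)^2,\qquad S_j=2j+2 .$$
Since $T_-/N_j\le2^j/4$, the left side of (4) is at most $\frac{13}{104}+\sum_j\frac{2^{-j}}{16}\le\frac14$. By (5), these levels cost
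$$O\Big((1+A-B)\sum_j(j+1)N_j+\frac{AT_\pm^2}M\Big)=O\big((1+A-B)T_-+\sqrt{AW}\,T_\pm\big).$$
The initial gradient costs $W$. ∎

### A.4 Proof of Lemma 2

Let $P_c$, $c\in\mathbb Z_n$, be the projections onto $n$ fixed disjoint blocks of $d/n$ coordinates. One round computes any one of the vectors $Y_c=\sum_iP_{i+c}\,a_i$.

Put $Y(s)=Y_{\lfloor ns\rfloor}$ for $s\in[0,1)$. The sum $Y_c-\bar a=\sum_iP_{i+c}(a_i-\bar a)$ has orthogonal terms, so
$$\int_0^1Y=\bar a,\qquad\int_0^1\|Y-\bar a\|^2=\mathrm{Var}(a).$$
The mean of $Y$ over an interval of length $\ell$ can be computed in at most $n\ell+2$ rounds. No shift needs to be run twice, so $n$ rounds always suffice.

*Case $C\ge1$.* Cut $[0,1/C)$ into $2^r$ equal intervals, and return the mean of $Y$ over a uniformly random one. By Jensen's inequality, the mean squared error is at most $C\int_0^{1/C}\|Y-\bar a\|^2\le C\,\mathrm{Var}(a)$. This takes at most $n/(C2^r)+2$ rounds.

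*Case $2^{-r}\le C<1$.* Cut $[0,1)$ into $2^r$ equal intervals, indexed by the field with $2^r$ elements. Let $b=\lceil1/C\rceil\le2^r$. Evaluating a uniformly random affine map at $b$ distinct field elements selects $b$ pairwise independent uniform intervals from $2r$ bits (Chor and Goldreich, 1989). The average of the $b$ interval means is unbiased and has variance at most $\mathrm{Var}(a)/b$. This takes at most $\frac2C(n2^{-r}+2)$ rounds.

*Case $C<2^{-r}$.* Compute $\bar a$ exactly in $n\le n/(C2^r)$ rounds. ∎

### A.5 Proof of Theorem 3

Put $M_1=T_\pm/\sqrt n$ and $M_2=\max\{T_\pm,R/16\}$. At level $j$, use Lemma 2 with
$$C_j=\Big(\frac{(\delta_j(M_1)+\delta_j(M_2))N_j}{104\,T_\pm}\Big)^2$$
and a parameter $r_j$ chosen below. Then (4) follows from (5).

If $R\le16T_\pm$, set $r=r_j=0$. Otherwise, set
$$r=\lfloor R/(8T)\rfloor,\qquad r_j=r+2\max\{0,\lfloor\log_2(M_2/N_j)\rfloor\}.$$
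In the second case, the number of bits is at most
$$\sum_j2r_jN_j\le4Tr+4M_2\sum_{i\ge0}i2^{-i}\le R .$$
In both cases $2^{-r}\le2\cdot2^{-R/(40T_-)}$, because $T\le5T_-$ and $T_\pm\le T_-$.

The number of rounds is at most
$$n+4T+\sum_jN_j\min\Big\{n,\frac4{C_j}\Big\}+n\sum_jN_j\min\Big\{1,\frac2{C_j2^{r_j}}\Big\}.$$
By (5), the first sum is $O(nM_1+T_\pm^2/M_1)=O(\sqrt n\,T_\pm)$. In the last term, the levels with $N_j\ge M_2$ contribute $O(2^{-r}nT_\pm^2/M_2)$.

It remains to treat the levels with $N_j<M_2$. If $R\le16T_\pm$, they contribute at most $2nM_2=2nT_\pm^2/M_2$. Otherwise $2^{-r_j}\le4\cdot2^{-r}(N_j/M_2)^2$, so they contribute
$$O\Big(\frac{2^{-r}nT_\pm^2}{M_2}\sum_{N_j<M_2}\sqrt{N_j/M_2}\Big)=O\Big(\frac{2^{-r}nT_\pm^2}{M_2}\Big).$$
Finally, $M_2=\Theta(R+T_\pm)$. ∎

### A.6 Proof of Theorem 5

The upper bound follows from Theorem 3, since
$$n\le\sqrt n\,T_\pm\le T_-+\frac{nT_\pm^2}{T_-}\le T_-+\frac{nT_\pm^2}{R+T_\pm}.$$

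For the lower bound we use Theorem 2 of Carmon et al. (2020). It gives an absolute $c>0$ such that, in high enough dimension, any randomized algorithm making fewer than $cT_-$ gradient queries fails on some $L_-$-smooth function with gap at most $\Delta$. Specifically, with probability at least $1/2$, all its queries have squared gradient norm above $2\varepsilon$. Taking all $f_i$ equal and counting the output as a query gives $Q^*(R)=\Omega(T_-)$.

Next, let $m=\lceil R+T_\pm\rceil$ and $k=\lfloor nT_\pm^2/(c_1m)^2\rfloor\le n/2$. If $k=0$, then $nT_\pm^2/m<c_1^2m=O(T_-)$, and we are done. Otherwise Theorem 4 applies for $c_2\ge2c_1$, and gives $Q^*(R)\ge km/(2e)=\Omega(nT_\pm^2/m)$. ∎

## B Proof of Theorem 4

Throughout, $O(\cdot)$ hides absolute constants.

### B.1 Choosing the silent workers

Each coordinate has a table listing its owner for every seed and round. There are at most $n^{Q2^R}$ such tables. Hence, for any prescribed $d_1$ and all large $d$, some $d_1$ coordinates have the same table. If the method permutes $n$ fixed blocks, $d\ge nd_1$ suffices.

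Our functions depend only on these $d_1$ coordinates, so all other reported values are zero. Each seed now determines a word $w\in[n]^Q$, and in round $t$ the server sees $\nabla f_{w_t}$ at two points.

A *node* is a string over $[n]$ of length at most $m$. The root is the empty string $\emptyset$, and the leaves have length $m$. Each internal node $v$ will have a set $I_v$ of $k$ *silent* workers. Define arrival times by $\tau_w(\emptyset)=0$ and
$$\tau_w(vi)=\begin{cases}\min\{t:\ \tau_w(v)<t\le Q,\ w_t=i\},&i\notin I_v,\\ \infty,&i\in I_v,\end{cases}$$
where the minimum of the empty set is $\infty$.

**Lemma 3.** The sets $I_v$ can be chosen so that $\tau_w(u)=\infty$ for every leaf $u$ and the word $w$ of every seed.

*Proof.* Let $\alpha=e2^{R/m}/k$ and $Z(v)=\sum_we^{-\alpha\tau_w(v)}$, so that $Z(\emptyset)\le2^R$. We work from the root downwards.

Let $Z_i$ be the value that $Z(vi)$ would have if $i$ were not silent. For a fixed word, the finite arrival times at different children are distinct integers greater than $\tau_w(v)$. Therefore
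$$\sum_iZ_i\le Z(v)\sum_{s\ge1}e^{-\alpha s}\le Z(v)/\alpha .$$
Let $I_v$ index the $k$ largest values $Z_i$. Then $Z(vi)\le Z(v)/(\alpha k)$ for every $i$. At a leaf $u$, we obtain $e^{-\alpha\tau_w(u)}\le2^R(\alpha k)^{-m}=e^{-m}$. Thus $\tau_w(u)\ge m/\alpha>Q$, which forces $\tau_w(u)=\infty$. ∎

### B.2 A cutoff lemma

Fix a smooth function $\kappa:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[4,\infty)$.

**Lemma 4.** Let $\mathcal P\ni0$ be a closed convex subset of the ball of radius $r$ in a Euclidean space, and put $\chi=\kappa(\mathrm{dist}^2(\cdot,\mathcal P)/r^2)$. Let $\Phi$ be a vector-valued map whose Jacobian is $L$-Lipschitz in Frobenius norm, with $\|\Phi(0)\|\le Lr^2$ and $\|\Phi'(0)\|\le Lr$. Then the Jacobian of $(1-\chi)\Phi$ is bounded by $c_0Lr$ and is $c_0L$-Lipschitz, where $c_0$ is absolute.

*Proof.* The product and its Jacobian vanish outside the open ball of radius $3r$. On the closed ball, $\|\Phi\|=O(Lr^2)$ and $\|\Phi'\|=O(Lr)$. The gradient of $\mathrm{dist}^2(\cdot,\mathcal P)$ is $2(\mathrm{id}-\mathrm{proj}_{\mathcal P})$, which is $2$-Lipschitz. So $\nabla\chi$ is bounded by $O(1/r)$ and is $O(1/r^2)$-Lipschitz. The product rule gives both claims. ∎

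Set $\Lambda=4+c_0(1+c_0)$.

### B.3 The hard functions

**The space.** Let $J=\lceil2\log_2n\rceil+1$. Put $\beta_j=n2^{-j}$ for $0\le j<J$, and $\beta_J=0$. On $\mathbb R^n$, define
$$\langle y,y'\rangle_{(j)}=y^\top y'+\beta_j(\mathbf 1^\top y)(\mathbf 1^\top y').$$
The standard basis vectors $e_i$ are almost parallel for $j=0$ and orthogonal for $j=J$. Since $\beta_{J-1}\le1/n$,
$$\|y\|_{(j)}\le\|y\|_{(j-1)}\le\sqrt2\,\|y\|_{(j)},\qquad1\le j\le J.\tag6$$

The space $X$ has coordinates $z_{u,j}$ for non-root nodes $u$ and $0\le j\le J$, together with one root coordinate $z_{\emptyset,J}$. For an internal node $v$, write $z_{v\bullet,j}=(z_{vi,j})_{i\in[n]}$. Equip $X$ with the inner product
$$\langle z,z'\rangle=z_{\emptyset,J}z'_{\emptyset,J}+\sum_v\sum_{j=0}^J\langle z_{v\bullet,j},z'_{v\bullet,j}\rangle_{(j)} .$$
All norms, gradients and projections on $X$ refer to this inner product. Its norm dominates the usual Euclidean norm of the coordinates. Let $D=\dim X\le2(J+1)n^m$.

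*Layer* $(l,j)$ consists of the coordinates $z_{u,j}$ with $u$ of length $l$. The layers are mutually orthogonal, and we order them lexicographically. Layer $(l,j)$ has *radius* $J$ if $j=J$, and radius $1$ otherwise. Let $\mathcal K$ be the set of coordinatewise nonnegative vectors whose norm in each layer is at most the radius of that layer.

**The common part.** Let $\eta=c/\sqrt{nD}$ for a small absolute constant $c>0$. Define
$$G(p)=p_{\emptyset,J}+\sum_v\sum_{j=1}^J\langle p_{v\bullet,j-1},p_{v\bullet,j}\rangle_{(j)},$$
$$\phi(z)=\max_{p\in\mathcal K}\Big\{\Lambda\langle z,p\rangle-\frac\Lambda2\|p\|^2+G(p)-\eta\,\mathbf 1^\top p\Big\}.\tag7$$
By (6), the quadratic part of $G$ is at most $\|p\|^2$ in absolute value. So the objective in (7) is $(\Lambda-2)$-strongly concave. Its maximizer $p(z)$ is unique and $2$-Lipschitz in $z$, and $\nabla\phi(z)=\Lambda p(z)$. At $z=0$ the objective is at most $\|p\|-\|p\|^2$, so $\|p(0)\|\le1$ and $0\le\phi(0)\le1$.

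**The local parts.** For an internal node $v$, let $z^v=(z_{v,J},z_{v\bullet,0})$. These pairs lie in mutually orthogonal subspaces of $X$. Let
$$\mathcal P=\big\{(a,y)\in\mathbb R\times\mathbb R^n:\ |a|\le\eta,\ \ |\langle e_i,y\rangle_{(0)}|\le\eta\ \text{ for all }i\big\}.$$
On $\mathcal P$ we have $\|y\|_{(0)}^2\le\eta\sum_i|y_i|\le\eta\sqrt n\,\|y\|_{(0)}$. Hence $\mathcal P$ lies in the ball of radius $\eta_1=\eta\sqrt{n+1}$. Let $\chi$ be the function from Lemma 4 for this $\mathcal P$ and $r=\eta_1$.

Put $h_{v,i}=e_i/\sqrt{n+1}$ for $i\notin I_v$, and $h_{v,i}=0$ for $i\in I_v$. Define
$$\psi_i(z)=\frac1J\sum_v\chi(z^v)\,z_{v,J}\,\langle h_{v,i},z_{v\bullet,0}\rangle_{(0)},\qquad F_i=\phi+\psi_i .$$
Bars denote averages over $i$. The nonzero $h_{v,i}$ are unit vectors at mutual squared distance $2/(n+1)$. Also, $\|\bar h_v\|_{(0)}^2\ge\frac n{n+1}(1-k/n)^2$. Therefore
$$\frac13\le\|\bar h_v\|_{(0)}\le1,\qquad\frac1n\sum_i\|h_{v,i}-\bar h_v\|_{(0)}^2\le\frac kn+\frac2{n+1}\le\frac{3k}n.\tag8$$

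**The embedding.** Let $U:X\to\mathbb R^{d_1}$ be a linear isometry. Let $\rho$ be a large absolute multiple of $J\sqrt m$, and put $\zeta(x)=1-\kappa(\|x\|^2/\rho^2)$. The unscaled functions are
$$f_i(x)=\frac\Lambda2\|x\|^2-\zeta(x)F_i(U^*x).\tag9$$

### B.4 Smoothness, Hessian variance and gap

**Lemma 5.** The functions (9) satisfy Assumptions 1 and 2 with $L_-=O(1)$, $L_\pm=O(\sqrt{k/n}/J)$ and $\Delta=6mJ$.

*Proof.* By Lemma 4, the function $\chi(a,y)\,a\langle h,y\rangle_{(0)}$ has a $(1+c_0)\|h\|_{(0)}$-Lipschitz gradient. It is linear in $h$, and the pairs $z^v$ are orthogonal. Thus each $\nabla\psi_i$ is $(1+c_0)$-Lipschitz, and by (8),
$$\mathrm{Var}\big((\nabla\psi_i(z)-\nabla\psi_i(z'))_i\big)\le\frac{3(1+c_0)^2k}{nJ^2}\|z-z'\|^2 .$$
Now use Lemma 4 with $\mathcal P=\{0\}$ and $r=\rho$. Applied to $F_i\circ U^*$, it bounds $L_-$. Applied to $\big(n^{-1/2}(\psi_i-\bar\psi)\circ U^*\big)_i$, which vanishes near $0$, it bounds $L_\pm$.

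For $p\in\mathcal K$, we have $\|p\|^2\le3mJ^2$ and $G(p)\le3mJ$. With $p=p(z)$,
$$|\bar\psi(z)|\le\frac{\|z\|^2}{2J}\le\|z-p\|^2+3mJ .$$
Consequently,
$$\frac\Lambda2\|z\|^2-\bar F(z)\ge\frac\Lambda2\|z-p\|^2-G(p)-\bar\psi(z)\ge-6mJ .$$
Since $0\le\zeta\le1$ and $\|U^*x\|\le\|x\|$, we get $f\ge-6mJ$. Finally, $f(0)=-\phi(0)\le0$. ∎

### B.5 The gradient is large until a leaf is reached

**Lemma 6.** If $\|x\|\ge\rho$, or if the last layer of $p(U^*x)$ is zero, then $\|\nabla f(x)\|\ge1/8$.

*Proof.* Suppose first that $\|x\|\ge\rho$. Since $\|\nabla\phi\|=O(J\sqrt m)$ and $|\phi(0)|\le1$, the gradient of $\zeta\cdot(\phi\circ U^*)$ is $O(J\sqrt m)$, uniformly in $\rho\ge1$. By Lemma 4, the gradient of $\zeta\cdot(\bar\psi\circ U^*)$ has norm at most $c_0(1+c_0)\rho$. Hence $\|\nabla f(x)\|\ge4\rho-O(J\sqrt m)\ge1$.

Now suppose that $\|x\|<\rho$, and put $z=U^*x$ and $p=p(z)$. Let $\mathbf H$ be the self-adjoint operator given by
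$$(\mathbf Hz)_{v,J}=\tfrac1J\langle\bar h_v,z_{v\bullet,0}\rangle_{(0)},\qquad(\mathbf Hz)_{v\bullet,0}=\tfrac1Jz_{v,J}\,\bar h_v$$
for internal $v$, with all other coordinates zero. It preserves nonnegativity, and $\|\mathbf H\|\le1$. Lemma 4 gives $\|\nabla\bar\psi(z)-\mathbf Hz\|\le c_0\eta_1\sqrt D$. So, with $g=\Lambda(z-p)-\mathbf Hz$,
$$\|\nabla f(x)\|\ge\|U^*\nabla f(x)\|\ge\|g\|-c_0\eta_1\sqrt D.\tag{10}$$

Let $\mathbf M=\sum_{s\ge0}(\mathbf H/\Lambda)^s$. Solving the definition of $g$ for $z$ gives
$$\Lambda(z-p)=\mathbf{HM}p+\mathbf Mg .$$
Here $\|\mathbf M\|\le2$, and $\mathbf{HM}p-\mathbf Hp$ is coordinatewise nonnegative.

Take the first layer in which the norm of $p$ is below the radius. It exists because the last layer is zero. Every nonnegative $q$ in this layer is a feasible direction in (7). Nonnegative vectors have nonnegative inner products, so the optimality of $p$ implies
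$$\langle\mathbf Hp+\nabla G(p),q\rangle\le(2\|g\|+\eta\sqrt D)\|q\|.\tag{11}$$
We choose $q$ according to the layer.

- In the root layer, take $q=1$.
- In layer $(l,j)$ with $j\ge1$, copy the coordinates of $p$ from layer $(l,j-1)$. That layer has norm $1$, so $\|q\|\ge1/\sqrt2$ by (6).
- In layer $(l,0)$, take the part of $\mathbf Hp$ in this layer. Layer $(l-1,J)$ of $p$ has norm $J$, so $\|q\|\ge1/3$ by (8).

In each case, the left side of (11) is $\|q\|^2$ plus nonnegative terms. Hence $2\|g\|+\eta\sqrt D\ge1/3$. Together with (10), this proves the claim when the constant in $\eta$ is small enough. ∎

### B.6 A worker reveals only its own children

Let $\mathcal N$ be a set of nodes that contains the root and is closed under taking parents. Let $V(\mathcal N)\subseteq X$ be the subspace of vectors supported on the coordinates of nodes in $\mathcal N$. Put $\theta=\eta/(\Lambda(1+n^2))$.

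**Lemma 7.** If $\mathrm{dist}(z,V(\mathcal N))<\theta$, then $p(z)\in V(\mathcal N)$ and
$$\nabla F_i(z)\in V\big(\mathcal N\cup\{vi:\ v\in\mathcal N\text{ internal},\ i\notin I_v\}\big).$$

*Proof.* Note that $|z_{u,j}|<\theta$ for all $u\notin\mathcal N$.

*The common part.* Write $p=p(z)$, and fix $v$ and $j$. Let $q^\pm=p_{v\bullet,j\pm1}$, with out-of-range quantities read as zero, and let $b=\Lambda z_{v\bullet,j}+q^-+q^+$.

Write each layer constraint as a bound on half the squared norm. Slater's condition holds, so the relevant layer has a multiplier $\nu\ge0$. Put $q=(\Lambda+\nu)p_{v\bullet,j}$. The KKT conditions of (7) give $q_s=\max\{b_s-\lambda,0\}$ for $s\in[n]$, where
$$\lambda=\eta+\beta_j\mathbf 1^\top(q-b)+(\beta_j-\beta_{j+1})\mathbf 1^\top q^+ .$$
The last term is nonnegative, and $q_s-b_s\ge-\lambda$. Hence $\lambda\ge\eta-n\beta_j\lambda$, which gives $\lambda\ge\eta/(1+n^2)=\Lambda\theta$.

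For $u\notin\mathcal N$, it follows that $\Lambda p_{u,j}\le p_{u,j-1}+p_{u,j+1}$ for all $j$. Taking the maximum over $j$ and using $\Lambda>2$, we get $p_{u,j}=0$. Thus $p$ and $\nabla\phi(z)=\Lambda p$ lie in $V(\mathcal N)$.

*The local part.* If $v\notin\mathcal N$, then $\|z^v\|<\theta<\eta_1$. So the term of $\psi_i$ indexed by $v$ vanishes near $z$.

If $v\in\mathcal N$, the gradient of that term is a combination of three vectors: the coordinate vector of $z_{v,J}$, the vector $h_{v,i}$, and $z^v-\mathrm{proj}_{\mathcal P}z^v$. The first two lie in the claimed subspace.

For the third, write $y=z_{v\bullet,0}$, and let $\tilde y$ be the $\mathbb R^n$-part of $z^v-\mathrm{proj}_{\mathcal P}z^v$. With $\mu=n\mathbf 1^\top(y-\tilde y)$, the constraints defining $\mathcal P$ read
$$|y_s-\tilde y_s+\mu|\le\eta,\qquad s\in[n].$$
Summing over $s$ gives $|\mu|(n+1/n)\le n\eta$, that is, $|\mu|\le\eta-\Lambda\theta$. If $\tilde y_s\ne0$, the optimality conditions of the projection give $y_s-\tilde y_s+\mu=\eta\,\mathrm{sign}(\tilde y_s)$. Then $|y_s|>\Lambda\theta$, so $vs\in\mathcal N$. ∎

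### B.7 Random rotation and rescaling

We finish with a random rotation, as in Woodworth and Srebro (2016) and Carmon et al. (2020). Draw $U$ uniformly. Fix a seed with word $w$, and fix the server's coins. Let $V_t=V(\{u:\tau_w(u)\le t\})$, and let $\Pi_t$ be the orthogonal projection onto $V_t$.

Consider the open convex set $\{z:\mathrm{dist}(z,V_{t-1})<\theta\}$. On this set, $\nabla F_{w_t}\in V_t$ by Lemma 7. The set is also mapped into itself by $\Pi_t$. Hence $F_{w_t}=F_{w_t}\circ\Pi_t$ there.

Define an *ideal run* by answering round $t$ with $F_{w_t}\circ\Pi_t$ in place of $F_{w_t}$ in (9). Regard the output as a query of round $Q+1$. In the ideal run, a query $x$ of round $t$ depends on $U$ only through $U|_{V_{t-1}}$. Conditionally on this restriction, $U$ embeds $V_{t-1}^\perp$ uniformly into $(UV_{t-1})^\perp$. By Markov's inequality,
$$\mathrm{Prob}\big(\|x\|\le2\rho\ \text{ and }\ \mathrm{dist}(U^*x,V_{t-1})\ge\theta\big)\le\frac{4\rho^2D}{\theta^2(d_1-D)} .$$

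There are at most $2^R(2Q+1)$ queries over all seeds. For a suitable $d_1=2^Rn^{O(m)}$, none of these events occurs with probability at least $3/4$. By averaging, some fixed $U$ has this property with probability at least $3/4$ over the server's coins.

When none of the events occurs, the real and ideal runs coincide for every seed. Indeed, queries with $\|x\|>2\rho$ receive $\Lambda x$ in both runs, and the other queries lie in the set where the two functions agree.

Now consider an output $\hat x$. Either $\|\hat x\|\ge\rho$, or Lemma 7 gives $p(U^*\hat x)\in V_Q$. In the second case, the last layer of $p(U^*\hat x)$ is zero by Lemma 3. In both cases, Lemma 6 gives $\|\nabla f(\hat x)\|\ge1/8$.

Finally, apply this argument to the correspondingly rescaled method, and replace $f_i(x)$ by
$$16\sqrt\varepsilon\,s\,f_i(x/s),\qquad s=\frac{\Delta}{96\sqrt\varepsilon\,mJ}.$$
The gap becomes at most $\Delta$, and the squared gradient norm at every output is at least $4\varepsilon$. By Lemma 5, the constants in Assumptions 1 and 2 become $O(\varepsilon m\log n/\Delta)$ and $O(\varepsilon m\sqrt{k/n}/\Delta)$. For large enough $c_1$, these are at most $L_-$ and $L_\pm$. ∎
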